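\documentclass{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{paralist}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Qm}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sos}{\mathrm{sos}}
\newcommand{\mom}{\mathrm{mom}}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Limits of SDP relaxations for LSIPP]
{Limits of semidefinite programming relaxations for linear
semi-infinite polynomial programming}
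\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The semidefinite programming (SDP) relaxations of a linear semi-infinite
polynomial programming (LSIPP) problem converge to its optimal value under
the Archimedean and Slater conditions. We determine what they can converge
to when either condition is removed. For rational data, the unions of the
relaxed feasible sets are exactly the convex hulls of computable sequences
of rational spectrahedral shadows, and the finite limits of the relaxed
values are exactly the finite infima of computable sequences of rational
numbers. Every nonempty bounded set of this kind occurs over one fixed cube
with its usual description, and also over a compact index set with the
Slater condition in force. With real coefficients, every bounded open convex
set occurs. Up to sign, the same numbers are the limits of Lasserre's
hierarchy for polynomial optimization on compact sets. We give an explicit
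cubic problem with minimum $-2/3$ whose lower bounds converge to $-\log 2$.
\end{abstract}
\maketitle

\section{Introduction}
A {\itshape linear semi-infinite polynomial programming} (LSIPP) problem has
the form
\begin{equation}\label{eq::lsipp}
(P)\qquad
\left\{
\begin{aligned}
p^*:=\inf_{x\in\RR^m}&\ c^Tx\\
\text{s.t.}&\ a(y)^Tx+b(y)\ge 0,\ \ \forall y\in S,
\end{aligned}\right.
\end{equation}
with $c\in\RR^m$, polynomials $a\in\RR[Y]^m$ and $b\in\RR[Y]$ in
$Y=(Y_1,\ldots,Y_n)$, and an index set
\[
S:=\{y\in\RR^n\mid g_1(y)\ge 0,\ldots,g_s(y)\ge 0\}
\]
described by $G=\{g_1,\ldots,g_s\}\subseteq\RR[Y]$. Guo and Sun \cite{GS}
replace the constraint by membership in the quadratic module $\Qm(G)$, or in
its truncation $\Qm_k(G)$. The feasible set $\cF$ of \eqref{eq::lsipp} is
thereby approximated from inside by
\[
\cF_k:=\{x\in\RR^m\mid a(Y)^Tx+b(Y)\in\Qm_k(G)\},\qquad
\cF_\infty:=\bigcup_{k\in\N}\cF_k.
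\]
The infimum $p^{\sos}_k$ of $c^Tx$ on $\cF_k$ is the value of a
{\itshape semidefinite programming} (SDP) problem, and it decreases to the
infimum $p^{\sos}$ on $\cF_\infty$. By \cite[Theorems 3.2 and 3.3]{GS}, we
have $p^{\sos}=p^*$ if $\Qm(G)$ is Archimedean and \eqref{eq::lsipp} has a
Slater point.

Each hypothesis fails in one of the examples of \cite{GS}. In Example~3.20
there, $\Qm(G)$ is not Archimedean, $\cF=[0,\frac32]$ and
$\cF_\infty=\{0\}$. In Example~4.2, where semialgebraic data are lifted to
polynomials, $a$ and $b$ have a common zero on $S$, so there is no Slater
point. The relaxations are monotone and have a limit in any case. We
therefore ask: {\itshape which convex sets can $\cF_\infty$ be, and which
numbers can $p^{\sos}$ be?} The sets $\cF$ and $\cF_k$ are semialgebraic,
and for rational data the values $p^*$ and $p_k^{\sos}$ are algebraic when
finite. One might expect the same of their limits.

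Earlier work mostly concerns situations in which this expectation is right.
Convergence to the true value is studied in \cite{Lasserre2008,Tacchi},
duality in \cite{HMS}, and the speed of convergence in
\cite{BM,GS,TB}. If $\Qm(G)$ is stable \cite{Netzer}, then
$\cF_\infty=\cF_k$ for some $k$. Augustin \cite{Augustin} proved that the
finite dimensional sections of $\Qm(G)$ are semialgebraic when $n=1$. On the
negative side, Jacobi and Prestel \cite{JP} showed that compactness of $S$
does not make $\Qm(G)$ Archimedean. Scheiderer \cite{Scheiderer} found
convex semialgebraic sets with no SDP representation, and Vargas
\cite{Vargas} proved that deciding finite convergence is NP-hard.
Uncomputable optimal values and nonsemialgebraic convex sets are known to
arise from noncommuting variables \cite{GJL,MIP}. We are not aware of a
published example of either among the limits considered here, nor of a
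transcendental limit obtained from rational data.

In this paper, we answer both questions for rational data. There is one
evident restriction: an algorithm can list SDP representations of the sets
$\cF_k$. We prove that there is no other
(Theorems~\ref{th::main} and \ref{th::unbounded}). For bounded sets, this
remains true if we keep either one of the two hypotheses, and in the
Archimedean case $S$ can be one fixed cube with the generators $1-Y_i^2$.
We draw three consequences. First, the finite values of $p^{\sos}$ are
exactly the finite infima of computable sequences of rational numbers, and
up to sign these are also the limits of Lasserre's hierarchy
\cite{Lasserre2001} on compact sets (Theorem~\ref{th::values}). Second,
without a Slater point the convergence can be slower than any prescribed
computable rate, even if $p^{\sos}=p^*$ (Theorem~\ref{th::slow}). Third,
with one real parameter in $b$, every bounded open convex set is some
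$\cF_\infty$ (Theorem~\ref{th::real}).

These statements are analogous to Higman's embedding theorem \cite{Higman}
and to the description of the entropies of shifts of finite type by Hochman
and Meyerovitch \cite{HM}. The proof rests on Putinar's Positivstellensatz
and on the Diophantine representation of computably enumerable sets. It also
borrows two known devices. Restrictions on the variables of an unknown can
express compositions and derivatives, as in the theory of Artin
approximation with constraints \cite{Becker,PR}. Euler operators turn
Diophantine equations into linear differential equations \cite{Adler,DL}.

Section~\ref{sec::pre} collects the tools. Section~\ref{sec::limits} starts
with a small explicit example, proves the characterization for bounded sets
and applies it to optimal values. Real coefficients and unbounded sets are
treated in Section~\ref{sec::extension}, and Section~\ref{sec::conclusion}
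concludes.

\section{Notation and Preliminaries}\label{sec::pre}
We write $\N=\{0,1,2,\ldots\}$ and use capital letters for variables. The
convex hull of a set $A$ is $\conv A$; no closure is taken. The cone of
{\itshape sums of squares} (s.o.s) in $\RR[Y]$ is $\Sigma^2[Y]$. The problem
\eqref{eq::lsipp} is called {\itshape rational} if $c$ and the coefficients
of $a,b,g_1,\ldots,g_s$ are rational. A {\itshape Slater point} is an $x$
with $a(y)^Tx+b(y)>0$ on $S$.

\subsection{Quadratic modules}
Put $g_0=1$. The {\itshape quadratic module} $\Qm(G)$ consists of the sums
$\sum_{j=0}^s\sigma_jg_j$ with $\sigma_j\in\Sigma^2[Y]$, and $\Qm_k(G)$
consists of those with all $\deg(\sigma_jg_j)\le 2k$. The module is
{\itshape Archimedean} if $\{\psi\ge0\}$ is compact for one of its elements
$\psi$.

\begin{theorem}[Putinar \cite{Putinar}]\label{th::PP}
If $\Qm(G)$ is Archimedean, it contains every polynomial that is positive
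on $S$.
\end{theorem}

Let $2k$ be at least the degree of the data. The dual of the $k$-th
relaxation is the moment relaxation of \cite{Lasserre2008}. Its value
$p_k^{\mom}$ is the supremum of $-\Lambda(b)$ over the linear functionals
$\Lambda$ on polynomials of degree at most $2k$ that are nonnegative on
$\Qm_k(G)$ and satisfy $\Lambda(a_i)=c_i$ for all $i$.

The next lemma is a standard stability criterion, cf.\ \cite{Netzer}.

\begin{lemma}\label{lem::degree}
Let $g_1,\ldots,g_s\in\RR[Y,W]$, and suppose that their parts of highest
degree in the variables $W$ are all positive at some point. If
$f=\sum_{j=0}^s\sigma_jg_j$ with $\sigma_j\in\Sigma^2[Y,W]$ and
$\deg_Wf\le1$, then $\sigma_j\in\Sigma^2[Y]$ for all $j$.
\end{lemma}
\begin{proof}
The highest part in $W$ of a nonzero s.o.s is a nonzero s.o.s. Hence the
highest parts of the nonzero terms $\sigma_jg_j$ are nonzero polynomials
that are nonnegative on a common nonempty open set, and they cannot cancel.
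So $\deg_W\sigma_j\le 1$ for all $j$. This degree is even if
$\sigma_j\neq0$.
\end{proof}

We shall use two ways of making an index set compact. The second adapts the
example of Jacobi and Prestel \cite{JP}.

\begin{lemma}\label{lem::compact}
Let $\gamma=\delta^2-\Vert Y-y^\circ\Vert_2^2$ with $\delta>0$, let
$f\in\RR[Y]$, and let $T,U_1,U_2$ be new variables.
\begin{enumerate}[\upshape (i)]
\item Let $G'=\{T,Tg_1,\ldots,Tg_s,\gamma-T^2\}$. Then $\Qm(G')$ is
Archimedean, and $Tf\in\Qm(G')$ if and only if $f\in\Qm(G)$.
\item Let $G''=G\cup\{U_1-1,\ U_2-1,\ \gamma+1-U_1U_2\}$. The set described
by $G''$ is compact and projects onto $S\cap\{\gamma\ge0\}$. If
$\gamma,g_1,\ldots,g_s$ are all positive at some point, then this set has
nonempty interior, and $f\in\Qm(G'')$ if and only if $f\in\Qm(G)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Only the two ``only if'' statements need an argument.

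(i) Let $Tf=\tau_0+\tau_1(\gamma-T^2)+T\sum_{j=0}^s\sigma_jg_j$ with s.o.s
multipliers. Setting $T=0$ shows that $\tau_0(Y,0)$ and $\tau_1(Y,0)$ vanish
on $\{\gamma>0\}$, hence identically. So $T^2$ divides $\tau_0$ and
$\tau_1$. Now divide by $T$ and set $T=0$.

(ii) Let $f\ne0$ and
\[
f=\sum_{j=0}^s\sigma_jg_j+\tau_1(U_1-1)+\tau_2(U_2-1)
+\tau_3(\gamma+1-U_1U_2)
\]
with s.o.s multipliers. Regard the four summands as polynomials in
$(U_1,U_2)$ over $\RR[Y]$, with the lexicographic order. A nonzero s.o.s has
its leading exponent in $2\N^2$ and its leading coefficient in
$\Sigma^2[Y]$. As the $g_j$ are positive on a common open set, the leading
terms inside the first summand do not cancel. The four summands, when
nonzero, thus have leading exponents congruent to $(0,0)$, $(1,0)$, $(0,1)$
and $(1,1)$ modulo $2$. The largest of these is therefore the leading
exponent of $f$, which is $(0,0)$. Hence $\tau_1=\tau_2=\tau_3=0$, and we
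set $U_1=U_2=0$.
\end{proof}

\subsection{Enumerable convex sets}
A {\itshape rational spectrahedral shadow} is a set
\begin{equation}\label{eq::shadow}
\Big\{x\in\RR^m\ \Big|\ \exists w\in\RR^l:\
A_0+\sum_{i=1}^mx_iA_i+\sum_{j=1}^lw_jB_j\succeq0\Big\}
\end{equation}
given by rational symmetric matrices $A_i$ and $B_j$.

\begin{definition}\label{def::enum}
A set $\cC\subseteq\RR^m$ is {\upshape enumerable} if
$\cC=\conv\bigcup_{k\in\N}\cC_k$, where some algorithm produces, on input
$k$, a description \eqref{eq::shadow} of $\cC_k$. A real number is
{\upshape upper semicomputable} if it is the infimum of a computable
sequence of rational numbers.
\end{definition}

The convex hull of a computable sequence of rational points is enumerable.
An open convex set is the convex hull of its rational points, so
$\{x\in\RR^2\mid |x_1|<1,\ e^{x_1}<x_2<3\}$ is an example. The upper
semicomputable numbers include all computable numbers, such as $\pi$, and
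also uncomputable ones \cite{Specker}.

Recall that $R\subseteq\N^r$ is {\itshape computably enumerable} if an
algorithm lists its elements. We need the theorem of Davis, Putnam, Robinson
and Matiyasevich in its universal form, for $r=9$.

\begin{theorem}[{\cite[Chapters 4 and 5]{Mat}}]\label{th::DPRM}
There are $d\in\N$ and a polynomial $P$ in $1+9+d$ variables with integer
coefficients such that every computably enumerable $R\subseteq\N^9$ equals
\[
\{\alpha\in\N^9\mid \exists\beta\in\N^d:\ P(\kappa,\alpha,\beta)=0\}
\]
for some $\kappa\in\N$.
\end{theorem}

\section{Limits of SDP relaxations of LSIPP}\label{sec::limits}
The main goal of this section is the following characterization.

\begin{theorem}\label{th::main}
There is an absolute constant $n_0$ such that, for every $m\ge1$ and every
nonempty bounded set $\cC\subseteq\RR^m$, the following are equivalent.
\begin{enumerate}[\upshape (i)]
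\item $\cC$ is enumerable.
\item $\cC=\cF_\infty$ for some rational problem \eqref{eq::lsipp}.
\item $\cC=\cF_\infty$ for a rational problem in which
$G=\{1-Y_1^2,\ldots,1-Y_{n_0}^2\}$ and $\cF$ is compact.
\item $\cC=\cF_\infty$ for a rational problem in which $S$ is compact with
nonempty interior, $\cF$ is compact, and every point of $\cC$ is a Slater
point.
\end{enumerate}
\end{theorem}

Each of (iii) and (iv) implies (ii). Writing the multipliers by means of
Gram matrices gives a description \eqref{eq::shadow} of $\cF_k$ that can be
computed from $k$, so (ii) implies (i). We derive (iii) and (iv) from (i) in
Sections~\ref{sec::cube} and \ref{sec::slater}.

\subsection{A transcendental limit}
The mechanism is already visible in a small example. A polynomial that is
bounded on a strip does not depend on the variable along the strip. This
lets a single membership in $\Qm(G)$ impose a differential inequality on a
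multiplier.

\begin{example}\label{ex::log}
In the variables $Y_1,Y_2,W_1,W_2$, let $q_i=(Y_i-1)(2-Y_i)$,
$\Delta=Y_2^2-Y_1^2$ and
\[
\begin{aligned}
f&=W_1-2(Y_2-Y_1)^2W_2,\\
G&=\{1+\Delta W_2,\ W_1-\Delta W_2,\ q_1,\ W_1,\ q_2W_1,\ W_2,\ q_1W_2,\
q_2W_2\}.
\end{aligned}
\]
We minimize $x\in\RR$ subject to $x+f\ge0$ on $S$. Thus $-p^*$ is the
minimum of $f$ on $S$, and $-p_k^{\sos}$ is Lasserre's lower bound of order
$k$. We claim that
\[
p^*=\tfrac23\qquad\text{and}\qquad p^{\sos}=\log2=0.6931\ldots
\]

Take a point of $S$. If $w_2=0$, then $f=w_1\ge0$. Otherwise $w_2>0$ and
$y\in[1,2]^2$. If $y_2\ge y_1$, then $f\ge(y_2-y_1)(3y_1-y_2)w_2\ge0$. If
$y_2<y_1$, then $w_2\le1/(y_1^2-y_2^2)$ and
$f\ge-2(y_1-y_2)/(y_1+y_2)\ge-\frac23$. Equality holds at
$(2,1,0,\frac13)\in S$, so $p^*=\frac23$.

Lemma~\ref{lem::degree} applies at the point $(\frac43,\frac53,2,1)$. Call
the multipliers of the first two generators $u$ and $v$, and compare the
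coefficients of $1,W_1,W_2$. We find that $x+f\in\Qm(G)$ if and only if
there are $u,v\in\Sigma^2[Y_1,Y_2]$ such that, in $\RR[Y_1,Y_2]$,
\begin{equation}\label{eq::three}
x-u\in\Qm(q_1),\quad 1-v\in\Qm(q_2),\quad
\Delta\cdot(v-u)-2(Y_2-Y_1)^2\in\Qm(q_1,q_2).
\end{equation}
Suppose that \eqref{eq::three} holds. Then $0\le u\le x$ on
$[1,2]\times\RR$, so $u=u(Y_1)$, and likewise $v=v(Y_2)$. The third
polynomial is nonnegative on $[1,2]^2$ and zero on the diagonal. At $(y,y)$
with $1<y<2$, its first derivative in $Y_2$ vanishes and its second is
nonnegative. This gives $v(y)=u(y)$ and then $u'(y)\ge1/y$. Hence
$x\ge u(2)-u(1)\ge\log2$.

Conversely, let $x>\log2$. Choose $\varepsilon>0$ so that
$\phi(y)=(1+\varepsilon)\log y+\varepsilon$ is smaller than $\min\{x,1\}$
on $[1,2]$. By convexity of $1/y$,
\[
(y_1+y_2)\frac{\phi(y_2)-\phi(y_1)}{y_2-y_1}\ge2(1+\varepsilon)
\quad\text{on }[1,2]^2.
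\]
Approximating $\sqrt\phi$ in $C^1[1,2]$ by a polynomial, we obtain a square
$u(Y_1)$ with $u<\min\{x,1\}$ on $[1,2]$ for which the polynomial
$(Y_1+Y_2)\frac{u(Y_2)-u(Y_1)}{Y_2-Y_1}-2$ is positive on $[1,2]^2$. With
$v=u(Y_2)$, Theorem~\ref{th::PP} gives \eqref{eq::three}. This proves the
claim.

Here $S$ is not compact. Let $\gamma=16-\Vert(Y,W)\Vert_2^2$. By
Lemma~\ref{lem::compact}(ii), the same two values occur on a compact index
set in $\RR^6$, where $x=1$ is a Slater point. By
Lemma~\ref{lem::compact}(i), they occur for the constraint $T(x+f)\ge0$ with
an Archimedean module in five variables.
\hfill$\square$
\end{example}

\subsection{Linear systems of sums of squares}
An {\itshape s.o.s system} consists of finitely many unknown polynomials
$u_i$ and finitely many equations $\sum_iE_iu_i=E_0$, where the $E_i$ are
given polynomials with rational coefficients. Each unknown is declared to
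range over $\RR[Y_I]$ or over $\Sigma^2[Y_I]$, where $Y_I=(Y_i)_{i\in I}$ is
a finite set of variables that may differ from one unknown to another. The
{\itshape size} of the system is its total number of variables, unknowns and
equations.

A set of tuples of polynomials is {\itshape definable} if it is the
projection of the solution set of an s.o.s system onto some of the unknowns.
Definable relations are closed under conjunction and existential
quantification. Let
\[
\cK:=\Big\{\sum_{i,j\in\N}Z_{ij}Y_1^iY_2^j\ \Big|\ Z=Z^T\succeq0,\
Z\text{ has finitely many nonzero entries}\Big\}.
\]

\begin{lemma}\label{lem::basic}
The following are definable:
\begin{enumerate}[\upshape (i)]
\item the relation $v=u\circ\varphi$, for a polynomial map $\varphi$ with
rational coefficients;
\item the relation $v=\partial u/\partial Y_i$ on $\RR[Y]$;
\item the cone $\cK$;
\item the linear span of $\{Y^\alpha\mid\alpha\in R\}$, for a computably
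enumerable set $R\subseteq\N^9$. The size of the system does not depend on
$R$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $u\in\RR[Y']$ and $v,\varphi_i\in\RR[Y]$. If the sets of variables
$Y$ and $Y'$ are disjoint, the relation says that
$v-u=\sum_i(Y_i'-\varphi_i)q_i$ for some $q_i\in\RR[Y,Y']$. Otherwise, first
use this case to copy $u$ into new variables.

(ii) Let $i=1$, say, and let $H$ be a new variable. For $u,v\in\RR[Y]$, the
relation says that $u(Y_1+H,Y_2,\ldots)-u-Hv=H^2q$ for some $q\in\RR[Y,H]$.

(iii) By (i), it suffices to show that $K\in\RR[Y_1,Y_2]$ lies in $\cK$ if
and only if
\begin{equation}\label{eq::kernel}
K(Y_1,Y_1)Y_3^2+2K(Y_1,Y_2)Y_3+K(Y_2,Y_2)\in\Sigma^2[Y_1,Y_2,Y_3].
\end{equation}
The elements of $\cK$ are the finite sums $\sum_lu_l(Y_1)u_l(Y_2)$. For such
a sum, the polynomial in \eqref{eq::kernel} is
$\sum_l(u_l(Y_1)Y_3+u_l(Y_2))^2$. Conversely, if \eqref{eq::kernel} holds,
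this polynomial equals $\sum_l(u_lY_3+v_l)^2$ with
$u_l,v_l\in\RR[Y_1,Y_2]$. Since $\sum_lu_l^2=K(Y_1,Y_1)$ does not involve
$Y_2$, we have $u_l\in\RR[Y_1]$, and likewise $v_l\in\RR[Y_2]$. The
polynomial vanishes for $Y_2=Y_1$ and $Y_3=-1$, so $v_l=u_l(Y_2)$. The
coefficient of $Y_3$ now gives $K=\sum_lu_l(Y_1)u_l(Y_2)$.

(iv) Take $\kappa$ as in Theorem~\ref{th::DPRM} and put
$\theta_i=Y_i\,\partial/\partial Y_i$. The operator
$P(\kappa,\theta_1,\ldots,\theta_{9+d})$ multiplies the monomial with
exponent $(\alpha,\beta)$ by $P(\kappa,\alpha,\beta)$. Its kernel in
$\RR[Y_1,\ldots,Y_{9+d}]$ is therefore spanned by the monomials with
$P(\kappa,\alpha,\beta)=0$. This kernel is definable by (ii), and $\kappa$
affects only the coefficients of one equation. Substituting $1$ for the last
$d$ variables maps the kernel onto the required span.
\end{proof}

\begin{lemma}\label{lem::subspace}
Let $\cL\subseteq\RR[Y_1,Y_2]$ be the real span of a computable sequence in
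$\QQ[Y_1,Y_2]$. Then $\cL$ is definable, by a system whose size does not
depend on $\cL$.
\end{lemma}
\begin{proof}
Let $Y=(Y_1,Y_2,Y_3)$. Fix a computable surjection $\alpha\mapsto v_\alpha$
from $\N^3$ to $\QQ[Y_1,Y_2]$ with $v_{(i,j,0)}=Y_1^iY_2^j$. A polynomial
over $\QQ$ lies in $\cL$ exactly when it is a rational linear combination of
members of the given sequence. Hence
\[
R:=\{(\alpha,\beta,\gamma)\in\N^9\mid v_\alpha-v_\beta-v_\gamma\in\cL\}
\]
is computably enumerable. Let $\cT\subseteq\RR[Y]$ be spanned by the
polynomials $Y^\alpha-Y^\beta-Y^\gamma$ with $(\alpha,\beta,\gamma)\in R$.
Its elements are
\[
u(Y,\mathbf1,\mathbf1)-u(\mathbf1,Y,\mathbf1)-u(\mathbf1,\mathbf1,Y),
\qquad\mathbf1=(1,1,1),
\]
with $u$ in the span of Lemma~\ref{lem::basic}(iv). So $\cT$ is definable by
a system of fixed size. It remains to prove that
$\cL=\cT\cap\RR[Y_1,Y_2]$.

The linear map $Y^\alpha\mapsto v_\alpha$ sends $\cT$ into $\cL$ and fixes
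$\RR[Y_1,Y_2]$ pointwise. Thus $\cT\cap\RR[Y_1,Y_2]\subseteq\cL$. For the
other inclusion, the triples with $\alpha=\beta$ show that $Y^\gamma\in\cT$
whenever $v_\gamma\in\cL$. Taking $v_\gamma=0$, we then get
$Y^\alpha-Y^\beta\in\cT$ whenever $v_\alpha=v_\beta$. So
$\iota(v_\alpha):=Y^\alpha+\cT$ is a well defined map from $\QQ[Y_1,Y_2]$ to
$\RR[Y]/\cT$. It is additive by the definition of $R$, hence $\QQ$-linear.
It agrees with the quotient map on monomials, hence everywhere. It also
vanishes on $\cL\cap\QQ[Y_1,Y_2]$, which spans $\cL$. Therefore
$\cL\subseteq\cT$.
\end{proof}

We encode $x\in\RR^m$ by the polynomial $\hat x:=\sum_{i=1}^mx_iY_1^{i-1}$,
and put $\hat\cC:=\{\hat x\mid x\in\cC\}$.

\begin{prop}\label{prop::definable}
If $\cC\subseteq\RR^m$ is enumerable, then $\hat\cC$ is definable, by a
system whose size depends neither on $m$ nor on $\cC$.
\end{prop}
\begin{proof}
Let $\cC_k$ be given by \eqref{eq::shadow}. We homogenize as in \cite{NS}
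and form the block diagonal matrix
\[
M_k(\lambda,x,w,z):=\Big(\lambda A_0+\sum_ix_iA_i+\sum_jw_jB_j\Big)\oplus
\begin{pmatrix}\lambda&x^T\\x&zI_m\end{pmatrix},
\]
which is linear in $(\lambda,x,w,z)$. There exist $w,z$ with $M_k\succeq0$
if and only if either $(\lambda,x)=0$, or $\lambda>0$ and
$x/\lambda\in\cC_k$.

Reserve consecutive diagonal blocks of an $\N\times\N$ matrix for
$M_0,M_1,\ldots$ Let $K_k(\lambda,x,w,z)\in\RR[Y_1,Y_2]$ be the polynomial
whose coefficient matrix is $M_k(\lambda,x,w,z)$ in block $k$ and zero
elsewhere. Let $\cL$ be the sum over $k\in\N$ of the images of the linear
maps
\[
(\lambda,x,w,z)\longmapsto\lambda+Y_1\hat x+Y_2K_k(\lambda,x,w,z).
\]
It is spanned by a computable sequence in $\QQ[Y_1,Y_2]$. For
$u\in\RR[Y_1]$, consider the condition
\begin{equation}\label{eq::condition}
\exists K\in\cK:\quad 1+Y_1u+Y_2K\in\cL.
\end{equation}
Since the blocks are disjoint, it says that there are tuples
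$(\lambda_k,x^{(k)},w^{(k)},z_k)$, all but finitely many of them zero, with
\[
M_k(\lambda_k,x^{(k)},w^{(k)},z_k)\succeq0,\qquad\sum_k\lambda_k=1,\qquad
u=\hat x\ \text{ for }x=\sum_kx^{(k)}.
\]
This is equivalent to $u\in\hat\cC$. By Lemmas~\ref{lem::basic}(iii) and
\ref{lem::subspace}, the condition \eqref{eq::condition} is definable by a
system of fixed size.
\end{proof}

In a quadratic module, all multipliers may involve all variables. We now
remove the restrictions on variables by bounding the unknowns on cylinders,
as in Example~\ref{ex::log}. The difficulty is that the solutions above obey
no a priori bound. We overcome it with one extra variable, imposing the
bounds and the equations at different values of that variable.

\begin{prop}\label{prop::normal}
There are absolute constants $\nu,L,s$ with the following property. Let
$\cC=\conv\bigcup_k\cC_k$ be bounded and enumerable, and let
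$Y=(Y_1,\ldots,Y_\nu)$. Then there are $D\in\QQ[Y]^{L\times s}$ and
$e\in\QQ[Y]^L$ such that
\begin{enumerate}[\upshape (i)]
\item $e_1$ is a positive constant, and $D_{1j}\ge1$ on $[-1,1]^\nu$ for all
$j$;
\item $\hat\cC=\{\sigma_1-\sigma_2\mid\sigma\in(\Sigma^2[Y])^s,\
D\sigma=e\}$;
\item if all entries of such a $\sigma$ have degree at most $2k$ and
$\sigma_1-\sigma_2=\hat x$, then $x\in\conv(\cC_0\cup\cdots\cup\cC_k)$.
\end{enumerate}
\end{prop}
\begin{proof}
Take the system for \eqref{eq::condition}, and call its variables
$Y_1,\ldots,Y_{\nu-1}$. For a polynomial $q$, put $q^\pm=(q\pm1)^2/4$, so
that $q=q^+-q^-$. We may thus replace each unknown ranging over some
$\RR[Y_I]$ by a difference of two unknowns ranging over $\Sigma^2[Y_I]$. In
particular, we replace $u$ by $u_1-u_2$. The system becomes
\begin{equation}\label{eq::old}
\sum_{i=1}^rE_{li}u_i=E_{l0}\quad(l=1,\ldots,t),\qquad
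u_i\in\Sigma^2[Y_{I_i}],
\end{equation}
with $I_1=I_2=\{1\}$. Put
\[
J_i:=\begin{cases}\{1\},&i=1,2,\\ I_i\cup\{\nu\},&3\le i\le r,\\
\{1,\ldots,\nu\},&r<i\le r+2t,\end{cases}
\qquad\qquad\gamma_i:=\nu+1-\sum_{j\in J_i}Y_j^2.
\]
For a positive integer $M$ to be chosen, consider the equations
\begin{align}
\sum_{i=1}^rE_{li}\sigma_i-(Y_\nu-\nu-1)(\sigma_{r+2l-1}-\sigma_{r+2l})
&=E_{l0}&&(l=1,\ldots,t),\label{eq::new}\\
\sigma_i+\rho_i+\gamma_i\rho_i'&=M&&(i=1,\ldots,r+2t),\label{eq::bound}
\end{align}
in unknowns $\sigma_i,\rho_i,\rho_i'\in\Sigma^2[Y]$. Let $D\sigma=e$ consist
of these equations, preceded by the sum of all the equations
\eqref{eq::bound}. Here the $\rho_i$ and $\rho_i'$ are the last entries of
$\sigma$. Every unknown occurs in exactly one equation \eqref{eq::bound},
and $\gamma_i\ge1$ on the cube, so (i) holds.

Take a solution. By \eqref{eq::bound}, $0\le\sigma_i\le M$ on the cylinder
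$\{\gamma_i\ge0\}$. A bounded polynomial is constant, so $\sigma_i$ involves
only the variables $Y_{J_i}$. Setting $Y_\nu=\nu+1$ in \eqref{eq::new} gives
a solution $u_i$ of \eqref{eq::old} with $u_1=\sigma_1$ and $u_2=\sigma_2$.
Hence $\sigma_1-\sigma_2\in\hat\cC$. Moreover, the polynomial $K$ in
\eqref{eq::condition} is a difference of two of the $u_i$. If all
$\deg\sigma_i\le2k$, then $\deg K\le2k$, and the diagonal entries $Z_{ii}$
of its coefficient matrix vanish for $i>k$. Then $\lambda_j=0$ for $j>k$,
which proves (iii).

Conversely, let $x\in\cC$. Choose a solution of \eqref{eq::old} with
$u_1=\hat x^+$ and $u_2=\hat x^-$. Put
\[
\sigma_1=u_1,\quad\sigma_2=u_2,\quad\sigma_i=\chi u_i\ \ (3\le i\le r),
\qquad\chi:=\Big(\frac{Y_\nu}{\nu+1}\Big)^{2N}.
\]
For $3\le i\le r$, the polynomial $u_i$ is bounded on $\{\gamma_i\ge0\}$,
and $0\le\chi\le(\nu+1)^{-N}$ there. So we can choose $N$, depending on the
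solution, such that $\sigma_i\le1$ on these sets. By \eqref{eq::old},
\[
\sum_{i=1}^rE_{li}\sigma_i-E_{l0}
=(\chi-1)(E_{l0}-E_{l1}\hat x^+-E_{l2}\hat x^-)=(Y_\nu-\nu-1)q_l
\]
for some $q_l\in\RR[Y]$. Thus \eqref{eq::new} holds with
$\sigma_{r+2l-1}=q_l^+$ and $\sigma_{r+2l}=q_l^-$. On the ball
$\Vert y\Vert_2^2\le\nu+1$ we have $|\chi-1|\le1$ and $|y_\nu-\nu-1|\ge1$,
so
\[
|q_l|\le|E_{l0}-E_{l1}\hat x^+-E_{l2}\hat x^-|.
\]
As $\cC$ is bounded, there is an $M$, independent of $x$ and $N$, such that
$\sigma_i<M$ on $\{\gamma_i\ge0\}$ for all $i\le r+2t$. Fix this $M$.
Theorem~\ref{th::PP}, applied to $M-\sigma_i$ and $\Qm(\gamma_i)$ in the
ring $\RR[Y_{J_i}]$, supplies $\rho_i$ and $\rho_i'$. This proves (ii).
\end{proof}

Fix a nonempty bounded enumerable set $\cC$, and take $D,e$ as above. Let
$(D_{01},\ldots,D_{0s}):=(1,-1,0,\ldots,0)$. With new variables
$W=(W_0,\ldots,W_L)$, define
\begin{equation}\label{eq::gl}
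g_j:=\sum_{l=0}^LD_{lj}W_l\quad(j=1,\ldots,s),\qquad
\ell_x:=\hat xW_0+\sum_{l=1}^Le_lW_l.
\end{equation}
The polynomial $\ell_x$ is affine in $x$. Comparing the coefficients of the
$W_l$, we obtain
\begin{equation}\label{eq::key}
x\in\cC\iff\ell_x=\sum_{j=1}^s\sigma_jg_j\ \text{ for some }
\sigma_1,\ldots,\sigma_s\in\Sigma^2[Y].
\end{equation}
By Proposition~\ref{prop::normal}(i), any such multipliers satisfy
$\sum_j\sigma_j\le e_1$ on $[-1,1]^\nu$, and the open set
\[
\Omega:=\{(y,w)\in(-1,1)^\nu\times\RR^{L+1}\mid
g_1(y,w)>0,\ldots,g_s(y,w)>0\}
\]
contains $(0,w^\circ)$, where $w^\circ:=(0,1,0,\ldots,0)$. Note also that
\begin{equation}\label{eq::bounded}
\{x\mid\ell_x\ge0\text{ on }O\}\text{ is bounded for every neighborhood $O$
of }(0,w^\circ).
\end{equation}
Indeed, evaluating at $w=(\pm\varepsilon,1,0,\ldots,0)$ gives
$|\hat x|\le e_1/\varepsilon$ on $[-\varepsilon,\varepsilon]$, for some
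$\varepsilon>0$ depending only on $O$.

\subsection{The cube as index set}\label{sec::cube}
We now move the polynomials $g_j$ out of the description of the index set
and into the constraint.

\begin{proof}[Proof of Theorem~\ref{th::main}, {\upshape(i)} implies
{\upshape(iii)}]
Take further variables $V_1,\ldots,V_s$ and $T$. Let $G$ consist of the
polynomials $1-X^2$, where $X$ runs through all the variables $Y,W,V,T$. The
constraint polynomial is
\begin{equation}\label{eq::F}
F_x:=(1+T)\ell_x+\sum_{j=1}^sh_j^2+e_1^2(1+T)^2,\qquad h_j:=V_j^2-g_j.
\end{equation}

Let $x\in\cC$, and take $\sigma_j$ as in \eqref{eq::key}. Then
\[
F_x=(1+T)\sum_j\sigma_jV_j^2
+\sum_j\Big(h_j-\frac{1+T}{2}\sigma_j\Big)^2
+(1+T)^2\Big(e_1^2-\frac14\sum_j\sigma_j^2\Big).
\]
We have $2(1+T)=(1+T)^2+(1-T^2)\in\Qm(G)$. The last bracket is positive on
the cube, so it lies in $\Qm(G)$ by Theorem~\ref{th::PP}. Hence
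$F_x\in\Qm(G)$.

Conversely, let $F_x\in\Qm_k(G)$. Write $F_x=\tau\cdot(1-T^2)+\rho$, where
$\tau$ is the s.o.s multiplier of $1-T^2$ and $\rho$ collects the other
terms. Fix $(y,w,v)$ with all coordinates in $[-1,1]$ and with all $h_j=0$.
As a function of $T$, the polynomial $\rho(y,w,v,T)$ is nonnegative on the
whole real line, and it vanishes at $T=-1$. So its derivative vanishes
there. Differentiating $F_x$ at $T=-1$ gives
\begin{equation}\label{eq::facet}
\ell_x(y,w)=2\tau(y,w,v,-1).
\end{equation}
Write $2\tau(Y,W,V,-1)=\sum_iq_i^2$. Let $(y,w)\in\Omega$ and
$v_j=\pm\sqrt{g_j(y,w)}$, with any choice of signs. Since the $g_j$ are
linear in $W$, we may apply \eqref{eq::facet} to
$(y,\varepsilon^2w,\varepsilon v)$ for all small $\varepsilon\ge0$:
\[
\varepsilon^2\ell_x(y,w)=\sum_iq_i(y,\varepsilon^2w,\varepsilon v)^2.
\]
In particular $q_i(y,0,0)=0$. Divide by $\varepsilon^2$ and let
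$\varepsilon\to0$. With
$q_{ij}:=\frac{\partial q_i}{\partial V_j}(Y,0,0)$, we get
\[
\ell_x(y,w)=\sum_i\Big(\sum_jq_{ij}(y)v_j\Big)^2.
\]
Averaging over the $2^s$ choices of signs yields $\ell_x=\sum_j\sigma_jg_j$
on $\Omega$, where $\sigma_j:=\sum_iq_{ij}^2\in\Sigma^2[Y]$. As $\Omega$ is
open and nonempty, this is an identity of polynomials, and $x\in\cC$ by
\eqref{eq::key}. Thus $\cF_\infty=\cC$. Since $\deg\sigma_j\le2k$,
Proposition~\ref{prop::normal}(iii) gives in addition
\begin{equation}\label{eq::level}
\cF_k\subseteq\conv(\cC_0\cup\cdots\cup\cC_k).
\end{equation}

Now let $x\in\cF$. Evaluate $F_x/(1+T)$ at the same points
$(y,\varepsilon^2w,\varepsilon v)$ and let $T$ decrease to $-1$. This shows
that $\ell_x\ge0$ on $\Omega$, so the closed set $\cF$ is compact by
\eqref{eq::bounded}. The dimension of the cube is the absolute constant
$n_0=\nu+L+s+2$.
\end{proof}

\subsection{Compact index sets with Slater points}\label{sec::slater}
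Here the polynomials $g_j$ serve as generators.

\begin{proof}[Proof of Theorem~\ref{th::main}, {\upshape(i)} implies
{\upshape(iv)}]
Let $G=\{g_1,\ldots,g_s\}\subseteq\QQ[Y,W]$ be given by \eqref{eq::gl}.
Suppose that $\ell_x=\sigma_0+\sum_{j\ge1}\sigma_jg_j$ with
$\sigma_j\in\Sigma^2[Y,W]$. Setting $W=0$ gives $\sigma_0(Y,0)=0$, so the
s.o.s $\sigma_0$ has no terms of degree less than two in $W$. The terms
linear in $W$ then read $\ell_x=\sum_{j\ge1}\sigma_j(Y,0)g_j$. By
\eqref{eq::key},
\begin{equation}\label{eq::section}
\cC=\{x\in\RR^m\mid\ell_x\in\Qm(G)\}.
\end{equation}
We have $\ell_x(0,w^\circ)=e_1>0$ for all $x$, and $\cC$ is bounded. So
there is a closed ball $\{\gamma\ge0\}\subseteq\Omega$, with center
$(0,w^\circ)$ and rational radius, on which $\ell_x>0$ for every $x\in\cC$.
Take the constraint polynomial $\ell_x$ and the generators $G''$ of
Lemma~\ref{lem::compact}(ii). The index set is compact, has nonempty
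interior and projects onto this ball. Hence all points of $\cC$ are Slater
points, and $\cF$ is compact by \eqref{eq::bounded}. The lemma and
\eqref{eq::section} give $\cF_\infty=\cC$.
\end{proof}

\subsection{Optimal values and convergence rates}
We turn to the second question of the introduction.

\begin{theorem}\label{th::values}
For $\xi\in\RR$, the following are equivalent.
\begin{enumerate}[\upshape (i)]
\item $\xi$ is upper semicomputable.
\item $\xi=p^{\sos}$ for some rational problem \eqref{eq::lsipp}.
\item $\xi=\lim_kp_k^{\sos}=\lim_kp_k^{\mom}$ for a rational problem with
$m=1$, compact $\cF$ and $G=\{1-Y_1^2,\ldots,1-Y_{n_0}^2\}$.
\item $-\xi=\sup\{\lambda\in\RR\mid f-\lambda\in\Qm(G)\}$ for some $f$ and
$G$ with rational coefficients such that $S$ is compact with nonempty
interior.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement (iii) implies (ii), and so does (iv), with $a=c=1$ and $b=f$. For
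$k\in\N$ and $r\in\QQ$, Tarski's decision procedure tells whether $c^Tx<r$
for some $x\in\cF_k$. We can therefore list the rational numbers larger than
$p^{\sos}$, so (ii) implies (i).

Now let $\xi=\inf_kr_k$ for a computable sequence of rational numbers, which
we may take to be nonincreasing. Put $\cC_k=\{r_k\}$. Then
$\cC=\conv\bigcup_k\cC_k$ is bounded and enumerable, with infimum $\xi$.

For (iii), apply Theorem~\ref{th::main}(iii) and take $c=1$. Then
$p^{\sos}=\xi$. Since $\cF$ is nonempty and bounded, $a$ takes both signs on
the cube. Adding a suitable point mass to Lebesgue measure on the cube gives
a positive measure $\mu$ with $\int a\,\mathrm{d}\mu=1$. Its moment and
localizing matrices are positive definite. By conic duality,
$p_k^{\mom}=p_k^{\sos}$.

For (iv), note that $\hat x=x$ because $m=1$. Set $W_0=1$ in \eqref{eq::gl},
let $G$ consist of the resulting $g_j$, and let $f=\sum_{l=1}^Le_lW_l$.
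Lemma~\ref{lem::degree} applies at the point with $y=0$ and
$(w_1,\ldots,w_L)=(1,0,\ldots,0)$. Hence $x+f\in\Qm(G)$ if and only if
\[
D\sigma=e\quad\text{and}\quad x=\sigma_0+\sigma_1-\sigma_2
\]
for some $\sigma_0\in\Sigma^2[Y]$ and $\sigma\in(\Sigma^2[Y])^s$. By
Proposition~\ref{prop::normal}(ii), this means that $x\in\cC+[0,\infty)$.
So the supremum in (iv) is $-\xi$. All $g_j$ are positive at the point with
$y=0$ and $(w_1,\ldots,w_L)=(2,0,\ldots,0)$.
Lemma~\ref{lem::compact}(ii), for the unit ball about this point, makes $S$
compact with nonempty interior and leaves the supremum unchanged.
\end{proof}

In particular, there is a single polynomial optimization problem with
rational data and a compact feasible set for which no algorithm approximates
the limit of Lasserre's bounds to arbitrary prescribed accuracy.

The error estimates in \cite[Section~3.2]{GS} assume a Slater point. The next
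result shows that this assumption cannot be replaced by the equality
$p^{\sos}=p^*$.

\begin{theorem}\label{th::slow}
Let $(r_k)_{k\in\N}$ be a computable nonincreasing sequence of rational
numbers tending to $0$. There is a rational problem with $m=1$, compact
$\cF$ and $G=\{1-Y_1^2,\ldots,1-Y_{n_0+1}^2\}$ such that
\[
p^{\sos}=p^*=0\qquad\text{and}\qquad p_k^{\sos}\ge r_k\quad\text{for all }k.
\]
\end{theorem}
\begin{proof}
Form $F_x$ as in \eqref{eq::F} for $\cC_k=\{r_k\}$. With one more variable
$T'$, minimize $x$ subject to $F_x+(1+T')x\ge0$ on the cube. Setting $T'=-1$
shows that the new sets $\cF$ and $\cF_k$ are contained in the old ones. So
$\cF$ is compact, and $p_k^{\sos}\ge r_k$ by \eqref{eq::level}. Each $r_k$
lies in the new $\cF_\infty$, because $r_k\ge0$ and $1+T'\in\Qm(G)$. Hence
$p^*\le p^{\sos}\le0$. Finally, at $W=0$, $V=0$, $T=-1$, $T'=0$ the
constraint reads $x\ge0$.
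\end{proof}

\section{Some extensions}\label{sec::extension}
We now relax the assumptions that the data are rational and that $\cC$ is
bounded.

\subsection{Real coefficients}
One real coefficient can store an arbitrary set of integers. The proof below
places all the desired sets over distinct extreme points of a planar convex
set. This idea goes back to the universal convex set of
Grz\k{a}\'slewicz \cite{Grz}.

\begin{theorem}\label{th::real}
Let $G=\{1-Y_1^2,\ldots,1-Y_{n_0}^2\}$ and $m\ge1$. There are $a\in\QQ[Y]^m$
and $b_0,b_1,b_2\in\QQ[Y]$ such that every open convex set
$O\subseteq[-1,1]^m$ equals
\[
\{x\in\RR^m\mid a^Tx+b_0+\omega b_1+\omega^2b_2\in\Qm(G)\}
\]
for some $\omega\in[0,1]$.
\end{theorem}
\begin{proof}
List the rational points of $[-1,1]^m$ computably as $r_1,r_2,\ldots$ Let
$\Gamma_j$ be the union of the $2^{j-1}$ intervals $[\alpha,\alpha+3^{-j}]$
with $\alpha=\sum_{i=1}^j\epsilon_i3^{-i}$, $\epsilon_i\in\{0,2\}$ and
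$\epsilon_j=2$. For each $j$ and each of these intervals $[\alpha,\beta]$,
take the rational spectrahedral shadow
\[
\{r_j\}\times\{z\in\RR^2\mid z_1^2\le z_2\le(\alpha+\beta)z_1-\alpha\beta\}.
\]
It contains $(r_j,\omega,\omega^2)$ if and only if
$\omega\in[\alpha,\beta]$. The convex hull $\cC\subseteq\RR^{m+2}$ of all
these sets is bounded and enumerable. On $\{z_2\ge z_1^2\}$, the affine
function $z_2-2\omega z_1+\omega^2$ is nonnegative and vanishes only at
$(\omega,\omega^2)$. Consequently,
\begin{equation}\label{eq::slice}
\{x\mid(x,\omega,\omega^2)\in\cC\}=\conv\{r_j\mid\omega\in\Gamma_j\}.
\end{equation}
Given $O$, put $\omega=\sum_{j:\,r_j\in O}2\cdot3^{-j}$. The intervals at
each stage of the construction of the Cantor set are disjoint, so
$\omega\in\Gamma_j$ if and only if $r_j\in O$. Hence the set
\eqref{eq::slice} is $O$. Now apply Theorem~\ref{th::main}(iii) to $\cC$.
\end{proof}

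After rescaling $x$, every bounded open convex set is thus $\cF_\infty$ for
a problem over the fixed cube. In particular, every compact convex set with
nonempty interior is the Hausdorff limit of the sets $\cF_k$ of such a
problem.

\subsection{Unbounded sets}
If the generators may vary, boundedness is not needed.

\begin{theorem}\label{th::unbounded}
A set $\cC\subseteq\RR^m$ equals $\cF_\infty$ for some rational problem
\eqref{eq::lsipp} if and only if it is enumerable. In that case, $\Qm(G)$
can be chosen to be Archimedean.
\end{theorem}
\begin{proof}
Necessity was shown after Theorem~\ref{th::main}. Let $\cC$ be enumerable,
and return to the proof of Proposition~\ref{prop::normal}. This time let
$D\sigma=e$ consist only of \eqref{eq::new} and of the equations
\eqref{eq::bound} with $3\le i\le r$, and take $M=2$. For $x\in\cC$, the
construction given there yields a solution with $\sigma_1-\sigma_2=\hat x$,
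without any bound on $x$. Conversely, given such a solution, set
$Y_\nu=\nu+1$ in $\sigma_3,\ldots,\sigma_r$. Together with $u_1=\hat x^+$
and $u_2=\hat x^-$ this solves \eqref{eq::old}, since $u_1$ and $u_2$ enter
that system only through their difference. So $x\in\cC$.

Thus \eqref{eq::key} holds for the polynomials \eqref{eq::gl} built from the
new $D$ and $e$. The derivation of \eqref{eq::section} from \eqref{eq::key}
is unchanged. By Lemma~\ref{lem::compact}(i), the constraint polynomial
$T\ell_x$ and the generators $G'$ have the required properties.
\end{proof}

\begin{remark}
Some restriction is needed over a cube. If $S$ has nonempty interior and
$\cF_\infty$ contains a line with direction $u$, then $a^Tu$ vanishes on
$S$, hence identically, and $\cF_\infty+\RR u=\cF_\infty$. The rational
spectrahedral shadow $\{x\in\RR^2\mid x_2>0\}\cup\{0\}$ does not have this
property.
\end{remark}

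\section{Conclusion}\label{sec::conclusion}
With both the Archimedean and the Slater condition, the SDP relaxations of a
rational LSIPP problem with finite value converge to the algebraic number
$p^*$. With only one of the two, the limit can be any upper semicomputable
number, and the relaxed feasible sets can exhaust any nonempty bounded
enumerable set. No other numbers or bounded sets occur, apart from infinite
values and the empty set. Our constant $n_0$ comes from a universal
Diophantine equation and is large. We do not know the smallest dimension of
a cube for which Theorem~\ref{th::main} holds.

\begin{thebibliography}{99}

\bibitem{Adler} A.~Adler, Some recursively unsolvable problems in analysis,
\emph{Proc. Amer. Math. Soc.} 22 (1969), 523--526.

\bibitem{Augustin} D.~Augustin, The membership problem for finitely
generated quadratic modules in the univariate case, \emph{J. Pure Appl.
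Algebra} 216 (2012), 2204--2212.

\bibitem{BM} L.~Baldi and B.~Mourrain, On the effective Putinar's
Positivstellensatz and moment approximation, \emph{Math. Program.} 200
(2023), 71--103.

\bibitem{Becker} J.~Becker, A counterexample to Artin approximation with
respect to subrings, \emph{Math. Ann.} 230 (1977), 195--196.

\bibitem{DL} J.~Denef and L.~Lipshitz, Power series solutions of algebraic
differential equations, \emph{Math. Ann.} 267 (1984), 213--238.

\bibitem{GJL} M.~Gao, Z.~Ji and C.~Liu, Quantum behaviors are not
semialgebraic, arXiv:2609.18865.

\bibitem{Grz} R.~Grz\k{a}\'slewicz, A universal convex set in Euclidean
space, \emph{Colloq. Math.} 45 (1981), 41--44.

\bibitem{GS} F.~Guo and X.~Sun, Semidefinite programming relaxations for
linear semi-infinite polynomial programming, arXiv:1509.06394.

\bibitem{HMS} S.~Halaseh, V.~Magron and M.~Skomra, Duality attainment and
strict feasibility of the generalized moment problem and its relaxations,
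arXiv:2604.15072.

\bibitem{Higman} G.~Higman, Subgroups of finitely presented groups,
\emph{Proc. Roy. Soc. London Ser. A} 262 (1961), 455--475.

\bibitem{HM} M.~Hochman and T.~Meyerovitch, A characterization of the
entropies of multidimensional shifts of finite type, \emph{Ann. of Math.}
171 (2010), 2011--2038.

\bibitem{JP} T.~Jacobi and A.~Prestel, Distinguished representations of
strictly positive polynomials, \emph{J. Reine Angew. Math.} 532 (2001),
223--235.

\bibitem{MIP} Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright and H.~Yuen,
$\mathrm{MIP}^*=\mathrm{RE}$, arXiv:2001.04383.

\bibitem{Lasserre2001} J.~B. Lasserre, Global optimization with polynomials
and the problem of moments, \emph{SIAM J. Optim.} 11 (2001), 796--817.

\bibitem{Lasserre2008} J.~B. Lasserre, A semidefinite programming approach
to the generalized problem of moments, \emph{Math. Program.} 112 (2008),
65--92.

\bibitem{Mat} Yu.~V. Matiyasevich, \emph{Hilbert's Tenth Problem}, MIT
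Press, 1993.

\bibitem{Netzer} T.~Netzer, Stability of quadratic modules,
\emph{Manuscripta Math.} 129 (2009), 251--271.

\bibitem{NS} T.~Netzer and R.~Sinn, A note on the convex hull of finitely
many projections of spectrahedra, arXiv:0908.3386.

\bibitem{PR} D.~Popescu and G.~Rond, Remarks on Artin approximation with
constraints, \emph{Osaka J. Math.} 56 (2019), 431--440.

\bibitem{Putinar} M.~Putinar, Positive polynomials on compact semi-algebraic
sets, \emph{Indiana Univ. Math. J.} 42 (1993), 969--984.

\bibitem{Scheiderer} C.~Scheiderer, Spectrahedral shadows, \emph{SIAM J.
Appl. Algebra Geom.} 2 (2018), 26--44.

\bibitem{Specker} E.~Specker, Nicht konstruktiv beweisbare S\"atze der
Analysis, \emph{J. Symbolic Logic} 14 (1949), 145--158.

\bibitem{Tacchi} M.~Tacchi, Convergence of Lasserre's hierarchy: the general
case, \emph{Optim. Lett.} 16 (2022), 1015--1033.

\bibitem{TB} A.~Taveira Blomenhofer, S.~Gribling, D.~Henrion, M.~Korda,
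P.~Kumar, V.~Magron, L.~Slot, L.~F. Vargas and J.~Vera, Optimal degree
bounds for sum-of-squares representations, arXiv:2610.24638.

\bibitem{Vargas} L.~F. Vargas, On the hardness of deciding the finite
convergence of Lasserre hierarchies, preprint, 2024.

\end{thebibliography}

\end{document}
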